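# Divergence and Borel Summation of the High-Temperature Expansion for the Dynamics of the SK Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nishimori–Yamana expansion for the Sherrington–Kirkpatrick (SK) model after a sudden change of temperature is studied to all orders. The couplings are centered, the ratio of the two temperatures is fixed, and the thermodynamic limit is taken term by term. For every analytic flip rate obeying detailed balance, the series for the logarithm of the microscopic distribution diverges factorially in mean square, at all positive times outside a countable set. For the heat-bath rate there is no exceptional time, and we obtain the large-order behavior of the series for the energy in closed form. This series is Borel summable at sufficiently high temperature. If the initial temperature is above the critical one, analytic continuation of the Borel sum gives the exact energy at any finite time, even when the final temperature lies in the spin-glass phase.

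---

The high-temperature expansion of the equilibrium energy of the SK model [1] consists of the single term $-\beta/2$. It is exact for $\beta<1$ [2] and gives no sign of the spin-glass phase. Much less is known about the corresponding expansion of the dynamics.

For lattice models with finite-range interactions, convergent expansions are available. They show that the time-dependent distribution remains a Gibbs measure when the initial and final temperatures are both high [3]. These methods require absolutely summable couplings and do not apply to the SK model.

Nishimori and Yamana (NY) [4] expanded the logarithm of the time-dependent distribution of the SK model to third order in $\beta$, in order to test the equipartitioning assumption of ref. [5]. With Kadowaki and Sherrington they derived the corresponding series for the energy and other observables [6]. The agreement with simulations was good at high temperatures, and the method was regarded as limited to the paramagnetic phase. To our knowledge, the convergence of these series has not been examined.

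Another line of work replaces the system by one spin in a self-consistent field. It goes back, for Ising spins, to Sommers [7] and to Eissfeller and Opper [8]. Szamel [9] has recently given a cavity derivation of the effective process used below. Rigorous results include the large-deviation bounds of Grunwald [10] and the analysis of block-sequential updates by Dandi *et al.* [11]. These works concern real temperatures.

In this letter we ask whether the NY expansion converges, and what it determines if it does not. We first show that detailed balance alone forces the microscopic series to diverge, apart from at most countably many times (Theorem 1). For the heat-bath rate we then continue the effective process to complex temperatures and calculate its discontinuity at imaginary $\beta$. A dispersion relation, in the manner of Bender and Wu [12], yields the large-order behavior and the Borel sum of the energy. For a paramagnetic initial state, this sum determines the energy at any finite time and any positive final temperature (Theorem 2).

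The model is defined by
$$H(\sigma)=-\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad h_i=\sum_{j\ne i}J_{ij}\sigma_j, \tag{1}$$
with independent centered Gaussian couplings of variance $1/N$. Square brackets denote the average over them. Spin $i$ flips at the rate $W(\beta\sigma_ih_i)$, where $W$ is positive, analytic at the origin, and satisfies
$$W(0)=\tfrac12,\qquad W(z)e^{z}=W(-z)e^{-z}. \tag{2}$$
We put $\Gamma(z)=W(z)+W(-z)$. The heat-bath rate used by NY is $W=(1-\tanh z)/2$, for which $\Gamma=1$.

The initial distribution is the Gibbs measure at $\beta_0=\gamma\beta$, with $\gamma\ge0$ fixed. As in ref. [4] we write $\alpha=1-\gamma$. The NY expansion of the distribution $p_t$, and the size per spin of its $n$th term, are
$$\log\{2^Np_t(\sigma)\}=\sum_{n\ge1}\beta^nf_n(\sigma,t),\qquad V_n(t)=\liminf_{N\to\infty}\frac1N[\operatorname{Var}f_n]. \tag{3}$$
The variance is taken over uniformly distributed $\sigma$, so that normalization constants play no role.

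Let us sum the terms in which all bonds meet at one site. The function $f_n$ is a homogeneous polynomial of degree $n$ in the couplings. To find the coefficient of a star monomial $\prod_{j\in I}J_{ij}$, we may set all other couplings to zero and calculate modulo the squares of $k_j=\beta J_{ij}\sigma_i\sigma_j$.

We try $2^Np_t=P(z,t)$ with $z=\sum_{j\in I}k_j$. Since $W(k_j)=(1-k_j)/2$ and $P(z-2k_j)=P-2k_jP'$, flips of spin $j$ contribute $k_j(P-P')$ to the master equation. That equation is therefore solved if
$$\partial_tP=z(P-P')+W(-z)P(-z)-W(z)P(z),\qquad P(z,0)=e^{\gamma z}. \tag{4}$$
Put $P=e^zU$, and let $\omega$ be the odd part of $U$. By eq. (2), $(\partial_t+z\partial_z)U=-2W\omega$, and hence $(\partial_t+z\partial_z)\omega=-\Gamma\omega$. Integration along characteristics gives
$$\omega(z,t)=-\sinh(\alpha ze^{-t})\exp\Big\{-\int_0^t\Gamma(ze^{-s})\,ds\Big\}, \tag{5}$$
and one more integration gives $U$, with $U(0,t)=1$. For the heat-bath rate, $\psi=\log P=\sum_n\psi_nz^n$ is
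$$\psi=z+\log\Big\{e^{-\alpha ze^{-t}}+\sinh(\alpha ze^{-t})\int_0^te^{-s}\big(1-\tanh(ze^{s-t})\big)\,ds\Big\}. \tag{6}$$
Its coefficients $\psi_2$ and $\psi_3$ reproduce the functions $b_1(t)$ and $c_2(t)$ of NY.

For any rate, a star monomial with $|I|=n$ appears in $f_n$ with the coefficient $n!\,\psi_n\sigma_i^n\prod_{j\in I}\sigma_j$, which has mean zero in $\sigma$. Under the Gaussian average this monomial is orthogonal to every other monomial of degree $n$. For $n\ge2$ there are $N\binom{N-1}{n}$ stars, each of mean square $N^{-n}$. Thus
$$V_n(t)\ge n!\,\psi_n(t)^2, \tag{7}$$
and it suffices to show that $\psi$ is not entire.

Suppose that $\alpha\neq0$ and that $\psi$ is entire for some $t>0$. Then $\phi(z)=\log U(z)-\log U(-z)$ is entire, with $\phi(0)=0$ and $\phi'(0)=-2\alpha e^{-2t}$. The entire function $\omega$ has the same zeros as $e^\phi-1$. We rewrite eq. (5) as
$$\omega(z)=-e^{-t}\sinh(\alpha ze^{-t})\frac{\Lambda(z)}{\Lambda(ze^{-t})},\qquad\Lambda(z)=\exp\int_0^z\frac{1-\Gamma(v)}{v}\,dv. \tag{8}$$
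This relation continues $\Lambda$, which does not depend on $t$, to a meromorphic function on the plane.

Let $\mathcal Z$ consist of the zeros and poles of $\Lambda$ and the nonzero integer multiples of $i\pi/\alpha$. We exclude the countably many times for which $e^t$ or $e^{2t}$ is a ratio of two points of $\mathcal Z$. A pole of $\Lambda$ would now be a pole of $\omega$. A zero $z$ of $\Lambda$ would give a pole of $\omega$ at $ze^t$, unless it is simple and $\sinh\alpha z=0$. Hence the zeros of $\omega$ lie in $(i\pi/\alpha)(\mathbb Z\cup e^t\mathbb Z)$, and there are $O(r)$ of them in $|z|\le r$.

By Nevanlinna's second main theorem [13], a nonconstant entire function without zeros satisfies $T(r)\le(1+o(1))N(r,1)$ outside a set of finite length. The characteristic $T(r)$ of $e^\phi$ is therefore $O(r)$, and $\phi$ is linear. The zeros of $\omega$ are then exactly $(i\pi/\alpha)e^{2t}\mathbb Z$. This forces $e^t$ or $e^{2t}$ to be an integer, which has been excluded.

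If $\Gamma$ is entire, no time need be excluded. By eq. (5) the zeros of $\omega$ are exactly $(i\pi/\alpha)e^{t}\mathbb Z$, and the same argument gives a contradiction. We have proved the following.

**Theorem 1.** *Let $\alpha\ne0$, and let $W$ be analytic at the origin and satisfy eq. (2). For all $t>0$ outside a countable set,*
$$\limsup_{n\to\infty}\{V_n(t)/n!\}^{1/n}>0 .$$
*If $\Gamma$ is entire, as it is for the heat-bath rate and for $W=e^{-z}/2$, this holds for every $t>0$.*

From now on we use the heat-bath rate and study the mean energy per spin $\epsilon_N(t,\beta)$. With $y_i=\beta h_i$, the master equation gives
$$\frac{d}{dt}\beta\epsilon_N=-2\beta\epsilon_N-q_N,\qquad q_N=\Big[\sum_\sigma p_t(\sigma)\frac1N\sum_iy_i\tanh y_i\Big]. \tag{9}$$
We shall identify the limit of $q_N$ and of its Taylor coefficients, continue this limit in $g=\beta^2$, and calculate its jump across the negative $g$ axis. All times lie in an arbitrary fixed interval $[0,t_*]$. The positive constants $A$ and $c$ may change from line to line. They depend on $t_*$ and $\gamma$, and also on $g$ when we work near a fixed $g>0$.

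The effective process is defined as follows. A free path $x$ starts from the value $s_0$ at $\tau_0=0$ and takes new values $s_1,\dots,s_\ell$ at the points $\tau_1<\dots<\tau_\ell$ of a Poisson clock of rate one. The $s_j$ are independent fair signs, and $\mathsf E$ denotes the average over free paths. In a field $y$, the density of the heat-bath process and its noise martingale are
$$\Pi=\prod_{j=1}^{\ell}\{1+s_j\tanh y(\tau_j)\},\qquad\hat x(s)=\sum_{0<\tau_j\le s}\{s_j-\tanh y(\tau_j)\}. \tag{10}$$
Note that $\hat x(s)\Pi=\sum_{0<\tau_j\le s}\partial_j\Pi$, where $\partial_j=\partial/\partial y(\tau_j)$.

Let $X=(C,\chi)$ be a pair of bounded measurable kernels. We require that $C$ be a covariance, that $\chi(t,0)=0$, and that $\chi(t,s)=\chi(t,t)$ for $s\ge t$. Put
$$y=\xi+g\mu,\qquad\mu(t)=\int_0^tx(s)\,d_s\chi(t,s)+\gamma C(t,0)s_0. \tag{11}$$
Here $\xi$ is a centered Gaussian process with covariance $gC$, whose average is written $\mathbb E$. The integral is a finite sum over the intervals between clock points.

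We set $\langle O\rangle=\mathsf E\,\mathbb E\,O\Pi$. Since $\mu(\tau_j)$ depends only on $s_0,\dots,s_{j-1}$, we can sum over the spins in reverse order. This shows that $\langle1\rangle=1$ and that clock points later than all times in $O$ may be dropped, as we shall do. The self-consistency equation is
$$X=\mathcal F(X):=\big(\langle x(t)x(s)\rangle,\ \langle x(t)\hat x(s)\rangle\big), \tag{12}$$
and at its solution we put $q(t,g)=\langle y(t)\tanh y(t)\rangle$.

Under a variation of $X$, Gaussian integration by parts gives
$$\delta\langle O\rangle=g\,\mathsf E\,\mathbb E\Big\{\frac12\sum_{j,k}\delta C(\tau_j,\tau_k)\partial_j\partial_k+\sum_j\delta\mu(\tau_j)\partial_j\Big\}O\Pi. \tag{13}$$
The sums run over the clock points, and also over $t$ if $O$ contains $y(t)$. Let $|X|_t$ be the supremum of $|X|=|C|+|\chi|$ over times up to $t$. All derivatives of $\tanh$ are bounded on the real line. Hence, for $s\le t$,
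$$|\mathcal F(X)-\mathcal F(X')|(t,s)\le |g|\,\mathsf E\,A^{\ell}\!\!\sum_{0<\tau_j\le t}\,\sum_{0\le k\le j}|X-X'|(\tau_j,\tau_k)\le A|g|\int_0^t|X-X'|_u\,du. \tag{14}$$
Picard iteration now shows that eq. (12) has a unique solution for every $g>0$.

We next verify by a cavity argument that this solution describes the SK model when $\beta_0<1$. Consider the planted model, in which $\sigma(0)$ is uniform and $J_{ij}=G_{ij}+\beta_0\sigma_i(0)\sigma_j(0)/N$, with independent centered Gaussian $G_{ij}$ of variance $1/N$. Its density with respect to the original model is $Z_N/[Z_N]$, where $Z_N$ is the partition function at $\beta_0$. This ratio converges in law to a strictly positive variable [2]. Convergence in probability thus passes from the planted model to the original one.

Write $x_i$ for the path of spin $i$ in the planted model. As a reference measure, let the spins $j\ge2$ evolve without spin 1, let $x_1$ be free, and let the $G_{1j}$ be independent of both. The actual law has density $\Pi_1\mathcal L$. Here $\Pi_1\le2^\ell$ is the weight (10) of spin 1, and $\mathcal L$ accounts for the additional fields $\beta J_{1j}x_1$ on the other spins. Taylor's formula gives, in probability,
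$$\log\mathcal L=\sum_{j\ge2}\Big(\beta J_{1j}Y_j-\frac g2J_{1j}^2Y_j'\Big)+o(1).$$
In this formula $Y_j=\int x_1\,d\hat x_j$, and $Y_j'$ is the sum of $\operatorname{sech}^2y_j$ over the clock points of spin $j$. Both are evaluated with the cavity fields.

Fix $x_1$. The quantities $x_j(0)Y_j$, $Y_j^2-Y_j'$ and $x_j(t)\int_t^{t_*}x_1\,d\hat x_j$ are final values of centered martingales with bounded variances. Martingales belonging to different $j$ have no common jumps and are orthogonal. Their averages over $j$ therefore vanish as $N\to\infty$. It follows that $\mathcal L-\mathcal L'\to0$ in probability, where
$$\mathcal L'=\exp\Big(\beta\sum_jG_{1j}Y_j-\frac g{2N}\sum_jY_j^2\Big).$$
Both densities have mean one, and $\mathcal L'$ is uniformly integrable because $N^{-1}\sum_jY_j^2$ is tight. Hence the convergence holds in $L^1$.

The density $\mathcal L'$ shifts $G_{1j}$ by $\beta Y_j/N$. Conditionally on the cavity system, the field on spin 1 is then given by eq. (11) up to $o(1)$, with $X$ replaced by
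$$\hat X(t,s)=\frac1N\sum_j\big(x_j(t)x_j(s),\ x_j(t)\hat x_j(\min(s,t))\big).$$
Restoring spin 1 and its fields in this average changes it by $o(1)$, uniformly in the times and in mean square.

Let $O$ be an observable of eq. (12), or a function of $y(t)$ which is bounded together with its derivatives. Put $D=N^{-1}\sum_iO_i-\langle O\rangle_{\hat X}$. By symmetry, the mean of $D^2$ equals that of $D\,(O_1-\langle O\rangle_{\hat X})$. The latter tends to zero by the conditional law just obtained, since all moments involved are bounded.

Thus $\hat X-\mathcal F(\hat X)\to0$ pointwise in mean square. Let $\Delta(t)$ be the supremum over $s\le u\le t$ of the upper limit of the mean of $|\hat X-X|(u,s)$. The first inequality of (14) and Fatou's lemma give $\Delta(t)\le A\int_0^t\Delta(u)\,du$, so that $\Delta=0$.

The bound $N^{-1}\sum_iy_i^2\le g\|J\|_{\rm op}^2$ allows us to take $O=y\tanh y$ and to pass to expectations. The planted model also gives $\epsilon_N(0,\beta)\to-\beta_0/2$. By eq. (9), $\epsilon_N$ converges to the function $\epsilon$ defined by
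$$\beta\epsilon(t,\beta)=-\frac{\gamma g}2e^{-2t}-\int_0^te^{-2(t-s)}q(s,g)\,ds. \tag{15}$$

The NY procedure takes the limits in the opposite order, expanding in $\beta$ before letting $N\to\infty$. We now show that it produces the asymptotic series of eq. (15).

Expand the mean of an observable of site 1 in the variables $K_{ij}=\beta J_{ij}$. Only multigraphs connected to site 1 occur, since disconnected components evolve independently. After the Gaussian average, a term of order $g^n$ has at most $n$ distinct edges and carries the factor $N^{-n}$. Its limit is therefore a sum over rooted trees with $n$ edges. Each tree contributes its coefficient of $\prod_eK_e^2$, divided by its number of automorphisms. For the initial energy only the single edge contributes, because neighboring spins on a tree have correlation $\tanh\gamma K_e$.

Given the path $x$ of the root, the branches of a tree factorize. Branch $j$ feels the field $K_jx$ and has the additional initial weight $1+s_0x_j(0)\tanh\gamma K_j$. It acts on the factor $O\Pi$ of the root through the average of the translation $\exp\{K_j\sum_kx_j(\tau_k)\partial_k\}$. The coefficient of $K_j^2$ in this average is
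$$\frac12\sum_{k,l}C(\tau_k,\tau_l)\partial_k\partial_l+\sum_k\mu(\tau_k)\partial_k, \tag{16}$$
with $C$ and $\chi$ taken at the root of the isolated branch.

Summation over unordered collections of branches gives the exponential of $g$ times (16), with $X$ now summed over all trees. This is the formal expansion of the average over the field (11). The tree series thus solves eq. (12) formally. Each order of $\mathcal F$ involves only lower orders of $X$, and Taylor remainders on the real line are bounded by $A^{\ell+1}$ times the next power of $g$. Induction on the order shows that the tree series are the asymptotic expansions of $X$ and $q$ as $g\downarrow0$, uniformly in the times.

We now allow $g$ and $X$ to be complex, with $C$ symmetric. At $g=0$ the solution $X_0$ is $C_0(t,s)=e^{-|t-s|}$, together with $\chi_0(t,s)=e^{s-t}-e^{-t}$ for $s\le t$. Let $\|X\|$ be the least $M$ such that $\chi$ is $M$-Lipschitz in $s$ and
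$$\Big|\sum a_ja_kC(t_j,t_k)\Big|\le M\sum a_ja_kC_0(t_j,t_k)$$
for all times $t_j$ and real $a_j$. This is a Banach norm, and $|X|_{t_*}\le A\|X\|$.

Suppose that $\|X\|\le A$ and that $\operatorname{Re}(e^{-2i\theta}gC)\ge c|g|C_0$ as quadratic forms, for some angle $\theta$. We define $\mathbb E$ by integrating the Gaussian density with covariance $gC$ along $e^{i\theta}\mathbb R$ in each of the at most $\ell+1$ variables. In coordinates which reduce $C_0$ to the identity, one sees that the modulus of this density is at most $A^{\ell+1}$ times a real Gaussian density with covariance $A|g|C_0$.

If the lines, shifted by $g\mu$, stay a fixed distance from the poles of $\tanh$, then $\mathbb E\Pi$ and $\mathbb E\partial_j\Pi$ are holomorphic in $(g,X)$ and bounded by $A^{\ell+1}$. Small changes of $\theta$ do not affect them. The weight $A^\ell$ merely changes the clock rate to $A$, and the Fourier transform shows that $e^{-A|t-s|}\le AC_0$ as quadratic forms for $A\ge1$. Hence
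$$\mathsf E\,A^\ell\Big(\sum a_jx(t_j)\Big)^2\le Ae^{At_*}\sum a_ja_kC_0(t_j,t_k). \tag{17}$$
Counting the clock points in an interval similarly gives the Lipschitz bound for $\chi$. Thus $\mathcal F$ is bounded and holomorphic in the norm $\|\cdot\|$. Equations (13) and (14) remain valid, and eqs. (13) and (17) also give $\|D\mathcal F\,\delta X\|\le A|\delta X|_{t_*}$.

At $g>0$ we take $\theta=0$. The real solution has finite norm by the bounds just given. Since $1\pm\tanh y\ge e^{-2|y|}$, Jensen's inequality gives $\mathbb E\Pi\ge c^\ell$. Comparison with a clock of rate $c$ then gives $C\ge cC_0$. Iteration of eq. (14) yields $\|(D\mathcal F)^k\|\le A^k/(k-1)!$, so that $1-D\mathcal F$ is invertible. The implicit function theorem provides a holomorphic solution near $g$. It is real on the real axis and hence agrees there with the unique real solution. Therefore *$q$ is real analytic on $0<g<\infty$*, with local bounds uniform in $t\le t_*$.

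For $g=b^2e^{i\vartheta}$, with $b>0$ small and $|\vartheta|\le\pi$, we take $\theta=\vartheta/3$. The conditions above hold on the ball $\|X-X_0\|\le1/4$, and also for slightly larger $|\vartheta|$. On this ball $|\mathbb E\Pi-1|$ and $|\mathbb E\partial_j\Pi-s_j|$ are at most $A^{\ell+1}b$, so that $\|\mathcal F-X_0\|\le Ab$. By Cauchy's estimate, $\mathcal F$ is a contraction on the ball of radius $1/8$. The solution therefore extends holomorphically to $0<|g|\le g_0$, $|\vartheta|\le\pi$, for some $g_0>0$, with
$$\|X-X_0\|\le Ab,\qquad C(t,t)=1,\qquad|q|\le Ab^2. \tag{18}$$

Let $X_\pm$ and $q_\pm$ be the values at $\vartheta=\pm\pi$, which are complex conjugates of each other. Our main task is to prove that, as $b\to0$,
$$q_+-q_-=2\pi^2i\,\nu\,\Big\{e^{-t}\sin\Big(\frac\pi2\alpha e^{-t}\Big)+o(1)\Big\},\qquad\nu=\frac{e^{-\pi^2/(8b^2)}}{\sqrt{2\pi}\,b}, \tag{19}$$
with the $o(1)$ term bounded uniformly in $t\le t_*$. The difficulty is that every clock point can meet a pole of $\tanh$, and the sum over spins contains large cancellations.

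We first freeze the kernels at the real value $X=\operatorname{Re}X_+$; the resulting error is estimated below. Let $\zeta$ be the real centered Gaussian process with covariance $b^2C$. By eq. (18), $1-C(u,s)=(1+O(b))(1-e^{-|u-s|})$, and $C>0$ for small $b$. The two averages are integrals with $y=iv-b^2\mu$, where $v$ carries the continued density of $\zeta$ and runs along $e^{\mp i\pi/6}\mathbb R^{\ell+1}$. The coordinates are the values at the clock points and at $t$.

We shall give the spins complex values with $|s_j|\le\lambda$, where $\lambda\ge2$ is a large constant to be chosen. Fix $B$ so that $|\mu|+1\le B/8$ for all such values. In what follows the constants implied by $O(\cdot)$ may depend on $\lambda$, but $A$ and $c$ do not.

Cauchy's theorem along each ray from the origin moves the two contours to
$$v=(1\mp i\kappa)\zeta,\qquad\kappa=\min\Big\{Bb^2,\ \Big(\max|\zeta|-\frac\pi2+2Bb^2\Big)_+\Big\}, \tag{20}$$
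where the maximum is over the $\ell+1$ coordinates. No pole is crossed, since the poles are at $v=(k+\frac12)\pi-ib^2\mu$. The two contours coincide outside the event
$$\Omega=\Big\{\sup_{u\le t_*}|\zeta(u)|>\frac\pi2-2Bb^2\Big\}.$$

Put $d(u)=\max\{b^2,\ \pi/2-|\zeta(u)|\}$. On the contours (20), each coordinate $y(u)$ is at least $d(u)/2$ away from the poles, even for complex spins. If $\pi/2-|\zeta(u)|\ge Bb^2$, this follows from its imaginary part. Otherwise $\kappa=Bb^2$, and it follows from its real part. Thus $|\tanh y(u)|\le A/d(u)$.

Relative to the law of $\zeta$, the Jacobian and the Gaussian density on the contours (20) give a weight of modulus at most $A2^\ell e^{B^2b^4\Xi/2}$. Here $\Xi$ is the quadratic form in the density of $\zeta$, a chi-square variable with $\ell+1$ degrees of freedom. Bounding each $\tanh$ by $Ab^{-2}$, we see that the region $\Xi>b^{-4}$ contributes $O(\exp(Ab^{-2}-b^{-4}/8))=o(\nu)$ to each average considered below. Outside that region the weight is $O(2^\ell)$.

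The cancellations in the sum over spins are captured by the identity
$$\frac12\sum_{s=\pm1}s\,f(s)=\frac1{2\pi i}\oint_{|s|=\lambda}\frac{f(s)}{s^2-1}\,ds. \tag{21}$$
The right-hand side is at most $(2/\lambda)\sup|f|$ in modulus. We expand the product $\Pi$ and apply eq. (21) to each spin that appears as an explicit factor. If $O$ is holomorphic in the spins, this gives
$$\Big|2^{-\ell}\sum_{s_1,\dots,s_\ell}O\Pi\Big|\le\sup|O|\prod_{j=1}^{\ell}\Big(1+\frac A{\lambda\,d(\tau_j)}\Big). \tag{22}$$
The clock average of $2^\ell$ times this product is at most $A\Theta$, where $\Theta=\exp\{A\lambda^{-1}\int_0^{t_*}du/d(u)\}$.

To estimate $\Theta$ on $\Omega$ we localize the peak of $\zeta$, as in the method of Pickands [14]. Cover $[0,t_*]$ by $O(b^{-2})$ cells of length $b^2$. Let $\Omega(u_0)$ be the event that $|\zeta|$ exceeds $\pi/2-2Bb^2$ in the cell centered at $u_0$. Choose $c_0>0$ such that $C(u,u_0)\le1-2c_0|u-u_0|$, and write
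$$|\zeta(u_0)|=\frac\pi2+b^2\eta,\qquad\zeta(u)=\zeta(u_0)C(u,u_0)+b^2G(r),\qquad r=\frac{u-u_0}{b^2}.$$
The density of $\eta$ is at most $2b^2\nu e^{-\pi\eta/2}$. The Gaussian process $G$ is independent of $\eta$, vanishes at $r=0$, and has increments of variance at most $A|r-r'|$. For such a process the Dudley and Borell inequalities [15] give
$$\operatorname{Prob}\Big(\sup_{|r|\le R}|G(r)|>a\Big)\le Ae^{-ca^2/R}. \tag{23}$$

Consequently $\eta_1=\sup_{|r|\le1}|G|$ has a Gaussian tail. Applying eq. (23) to the ranges $ka\le|r|\le(k+1)a$ shows that $\eta_2=\sup_r(|G|-c_0|r|)$ has an exponential tail. On $\Omega(u_0)$ we have $\eta>-2B-\eta_1$. Put $L=1+\max(\eta,0)+\eta_2$. Integration over $\eta$ gives $\mathbb E\,1_{\Omega(u_0)}e^{cL}=O(b^2\nu)$.

By construction, $|\zeta(u)|\le\pi/2+Lb^2-c_0|u-u_0|$. With $\varrho(u)=b^2+|u-u_0|$, this implies
$$d(u)\ge\frac{c\,\varrho(u)}L,\qquad\int_0^{t_*}\frac{du}{d(u)}\le A\Big(L+\log\frac1b\Big). \tag{24}$$
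Let $\delta=1/100$. For sufficiently large $\lambda$ we conclude that
$$\mathbb E\,1_{\Omega(u_0)}L^5\Theta=O(b^{2-\delta}\nu). \tag{25}$$

We can now justify the freezing of the kernels. Summing eq. (25) over the cells shows that the two values of $\langle x(t)x(s)\rangle$ differ by $O(b^{-\delta}\nu)$. The same bound holds for $\langle x(t)\rangle$ in an additional complex field of modulus at most $b^2$, constant on $[0,s]$. Its derivative with respect to that field is $\langle x(t)\hat x(s)\rangle$, whose two values therefore differ by $O(b^{-2-\delta}\nu)$.

The two values of $\mathcal F(X)$ are complex conjugates. Taking imaginary parts in the equation for $X_+$ and using eq. (14), we find
$$|\operatorname{Im}X_+|_{t_*}\le O(b^{-2-\delta}\nu)+Ab^2|\operatorname{Im}X_+|_{t_*}.$$
Hence $|X_\pm-X|_{t_*}=O(b^{-2-\delta}\nu)$.

Now apply eq. (13) to $O=y(t)\tanh y(t)$ on the original contours. Since $\delta C(t,t)=0$, no term differentiates $O$ twice. Both $O$ and its first derivative are bounded by $A|y(t)|$, whose mean is $O(b)$. Freezing therefore changes $q_\pm$ by at most $Ab^3|X_\pm-X|_{t_*}=o(\nu)$.

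The next step is to show that the poles in $\Pi$ do not contribute to the leading term of eq. (19). Let $\tilde\Pi$ be obtained from $\Pi$ by replacing $\tanh y$ with
$$m(y)=\tanh(y+w-wy^2),\qquad w=b^{1/4}.$$
If $y=i\zeta+O(b^2)(1+|\zeta|)$, the argument has real part at least $w(1+\zeta^2)/2$ for small $b$. If $d\ge20w$, the argument differs from $y$ by at most $d/4$. We use the first fact for $d\le20w$ and the second otherwise. On the contours (20) this gives
$$|m|\le\frac A{\max(w,d)},\qquad|m-\tanh|\le A\min\Big(\frac1d,\frac w{d^2}\Big)\le\frac{Aw^{1/2}}{d^{3/2}}. \tag{26}$$
These bounds, and $|\tanh|\le A/d$, persist if $y(u)$ is displaced by at most $d(u)/100$.

We interpolate linearly between $\tanh$ and $m$ in $\Pi$, leaving $O=y(t)\tanh y(t)$ unchanged. The derivative along the interpolation marks one clock point $\tau$ with a factor $m-\tanh$. On $\Omega(u_0)$ we apply eq. (21) to the marked spin with the radius $2+c/(L\varrho(\tau))$ in place of $\lambda$.

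This radius is allowed. By causality and the Lipschitz bound on $\chi$, a unit change of the marked spin displaces $y(u)$ by at most
$$Ab^2(u-\tau)_+\le Ab^2\{\varrho(u)+\varrho(\tau)\}\le2A\varrho(u)\varrho(\tau).$$
By eq. (24), the additional displacement is less than $d(u)/100$ when $c$ is small.

The marked spin thus gains a factor $AL\varrho(\tau)$. Since $|O|\le AL/d(t)$, the clock average of the derivative is bounded by a constant times
$$\frac{L\Theta}{d(t)}\int_0^t\frac{L\varrho(\tau)\,w^{1/2}}{d(\tau)^{3/2}}\,d\tau\le\frac{Aw^{1/2}L^5\Theta}{\varrho(t)}.$$
The sum of $b^2/\varrho(t)$ over the cells is $O(\log(1/b))$. By eq. (25), replacing $\Pi$ with $\tilde\Pi$ changes $q_+-q_-$ by $O(w^{1/2}b^{-\delta}\nu\log(1/b))=o(\nu)$.

Only the poles of $O$ now remain. We return to real spins and deform the imaginary parts of the contours (20) linearly into
$$\operatorname{Im}v(u)=\mp Bb^2\max\{-1,\min(1,\zeta(t))\}\,C(t,u).$$
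Throughout the deformation $m$ is regular, and $v(t)$ stays on the same side of each pole. For fixed clock points the integrand has Gaussian decay, so Cauchy's theorem in several variables applies.

On the new contours $v(u)=v(t)C(t,u)+\zeta^\perp(u)$, where $\zeta^\perp=\zeta-\zeta(t)C(t,\cdot)$ is real and independent of $\zeta(t)$. The difference of the two integrals over $v(t)$ is a sum of residues at $v(t)=a-ib^2\mu(t)$, with $a\in\pi(\mathbb Z+\frac12)$. We have $|\tilde\Pi|\le(A/w)^\ell$, whose clock average is at most $e^{A/w}$. The poles with $|a|\ge3\pi/2$ therefore contribute $o(\nu)$. Each of $a=\pm\pi/2$ contributes
$$\pi^2i\,\nu\;\mathsf E\,\mathbb E\;e^{ia\mu(t)+b^2\mu(t)^2/2}\,\tilde\Pi, \tag{27}$$
where the field in $\tilde\Pi$ is
$$y(u)=iaC(t,u)+i\zeta^\perp(u)+b^2\{\mu(t)C(t,u)-\mu(u)\}.$$

By eq. (23), the event $\sup|\zeta^\perp|>b^{3/4}$ has probability at most $Ae^{-cb^{-1/2}}$. This outweighs $e^{A/w}$, and we discard the event. Put $z(u)=iae^{u-t}$. Uniformly for $|s_j|\le\lambda$, eq. (18) gives $y=z+O(b^{3/4})$, and the exponent in eq. (27) equals
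$$\gamma z(0)s_0+\int_0^tz(u)x(u)\,du+O(b).$$

Multiply both error terms by a complex parameter of modulus at most $b^{-1/4}$. The field then stays within $O(b^{1/2})=o(w)$ of $z$, so that $|m|\le A/(w+t-u)$ as in eq. (26). The argument leading to eq. (22) bounds the average by $O(w^{-A/\lambda})=O(b^{-\delta})$, for $\lambda$ large. By Cauchy's estimate in the parameter, both errors may be dropped at the cost $O(b^{1/4-\delta})$.

What remains is the weight of a single spin in a deterministic field. Let $Z(u)$ be this weight accumulated up to time $u$, and let $M(u)$ be the same weight with $x(u)$ inserted. They satisfy
$$\dot Z=zM,\qquad\dot M=\{z+m(z)\}Z-M, \tag{28}$$
with $Z(0)=\cosh\gamma z(0)$ and $M(0)=\sinh\gamma z(0)$. Since $\dot z=z$, elimination of $M$ gives
$$Z(u)=Z(0)+u\,z(0)M(0)+\int_0^u(u-r)\,z(r)\{z(r)+m(z(r))\}Z(r)\,dr.$$
The kernel is bounded uniformly for $u\le t$, because $|m(z(r))|\le A/(t-r)$. As $w\to0$, $Z$ therefore converges boundedly on $[0,t]$ to the continuous solution with $m=\tanh$.

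For that solution $M$ grows at most logarithmically as $u\uparrow t$. By eq. (28), the combination $M\cosh z-Z\sinh z$ decays exactly as $e^{-u}$ from its initial value $-\sinh\alpha z(0)$. Since $\cosh z(t)=0$, letting $u\uparrow t$ gives
$$Z(t)=e^{-t}\,\frac{\sinh\alpha z(0)}{\sinh z(t)}=e^{-t}\sin\Big(\frac\pi2\alpha e^{-t}\Big)$$
for both signs of $a$. This proves eq. (19).

Finally, Cauchy's formula for the slit disc reads
$$q(t,g)=\int\frac{d\varsigma_t(z)}{1-g/z}. \tag{29}$$
The measure $\varsigma_t$ equals $q\,dz/(2\pi iz)$ on the circle $|z|=g_0$ and $(q_+-q_-)\,dz/(2\pi iz)$ on the interval $[-g_0,0]$. By eq. (19), all its negative moments converge absolutely. The asymptotic coefficients of $q$ are therefore $q_n(t)=\int z^{-n}d\varsigma_t$.

The circle contributes $O(g_0^{-n})$, while the integral over the cut concentrates at the origin as $n\to\infty$. Inserting eq. (19), we obtain a gamma integral, which gives
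$$q_n(t)=-2\Big(-\frac4{\pi^2}\Big)^n(2n-1)!!\,\Big\{e^{-t}\sin\Big(\frac\pi2\alpha e^{-t}\Big)+o(1)\Big\}.$$
The error term is again bounded uniformly in $t\le t_*$.

Moreover, $\sum_nq_nx^n/n!=\int e^{x/z}d\varsigma_t$. This function is holomorphic for $\operatorname{Re}x>-\pi^2/8$ and is bounded by $Ae^{x/g_0}$ for $x\ge0$. By Fubini's theorem, its Borel integral equals the right-hand side of eq. (29) for $0<g<g_0$. Integrating over time in eq. (15), we arrive at our main result.

**Theorem 2.** *Consider the heat-bath dynamics with $\beta_0=\gamma\beta$, where $\gamma=1-\alpha\ge0$, and fix $t>0$.*

*(a) The disorder-averaged coefficient of $\beta^{2n-1}$ in the energy per spin has a limit $\epsilon_n(t)$ as $N\to\infty$. As $n\to\infty$,*
$$\epsilon_n(t)=2\Big(-\frac4{\pi^2}\Big)^n(2n-1)!!\,\{S(t)+o(1)\},\qquad S(t)=e^{-2t}\int_0^te^{s}\sin\Big(\frac\pi2\alpha e^{-s}\Big)ds. \tag{30}$$

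*(b) The Borel transform $\mathcal B_t(x)=\sum_{n\ge1}\epsilon_n(t)x^n/n!$ extends holomorphically to $\operatorname{Re}x>-\pi^2/8$. There is a $\beta_*>0$, depending on $t$ and $\gamma$, such that*
$$\lim_{N\to\infty}\epsilon_N(t,\beta)=\frac1\beta\int_0^\infty e^{-x}\,\mathcal B_t(\beta^2x)\,dx\qquad(0<\beta<\beta_*). \tag{31}$$

*(c) The limit on the left exists and is real analytic on the whole interval $0<\beta<1/\gamma$, which for $\gamma=0$ means all $\beta>0$. It is given there by analytic continuation of eq. (31).*

The integrand of $S(t)$ has constant sign when $0<|\alpha|\le2$. The series for the energy thus has zero radius of convergence at every positive time after any cooling, and after any heating with $\beta_0\le3\beta$. For stronger heating the same holds except at finitely many times, because $S$ is analytic and $e^{2t}S(t)\sim\pi\alpha t/2$ as $t\to\infty$. The amplitude vanishes identically only for $\alpha=0$, where the system is in equilibrium and the series has one term.

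For a quench from infinite temperature, the comparison with statics is instructive. The equilibrium series converges but misses the spin-glass phase. The dynamical series diverges, yet its coefficients determine the energy at time $t$ for every positive final temperature, and the only singularity on $0\le\beta<\infty$ is at $\beta=0$. The divergence is compatible with the numerical success of low orders in ref. [6], since the ratio of successive terms is asymptotically $-8n\beta^2/\pi^2$.

As for the generality of these results, Theorem 1 shows that the divergence of the microscopic series cannot be removed by another choice of analytic rate. The amplitude (30) and Borel summability have been established for the energy under the heat-bath rate. We have not proved summability of the microscopic series (3) itself. Our estimates are also not uniform as $t\to\infty$, the limit in which the singularity at the critical temperature is expected to appear.
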